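\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Span}{span}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
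\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\title{The index of invariance and the degree of a family\\
of weighted least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an invertible Hermitian matrix, $\cS$ a subspace, and
$q=\dim(\cS+A\cS)-\dim\cS\ge1$ its index of invariance. We consider the
minimizers of $\|w(A)^{1/2}(b-Ax)\|_2$ over $\cS$, as $w$ runs through a family
$\cF$ of positive continuous functions on an interval containing the spectrum
of $A$. For the family $w(\lambda)=(\lambda+\omega)^{-1}$, Cambier and Sarkar
showed that the differences of minimizers lie in a $q$-dimensional subspace
independent of $b$. We attach a degree $d\in\{0,1,\dots,\infty\}$ to every
family, and prove that the worst-case dimension of the smallest such subspace
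is exactly $dq$. Their family has $d=1$. If $\cF$ is connected, a single
right-hand side already produces this worst case. For the weights
$(\lambda+\omega)^s$ the worst case is $|s|q$ when $s$ is a nonpositive integer,
and infinite for every other $s$. When $A$ has spectrum in $[1,\kappa]$, we
show that $(k-1)q$ directions suffice to minimize the residual within a factor
$(1-Z_k^2)^{-1/2}$, simultaneously for $\omega\ge0$ and $0\le s\le1$, where
$Z_k$ is a Zolotarev number. This factor is optimal. We also settle several
questions of Cambier and Sarkar about their original family.
\end{abstract}

\section{Introduction}

Let $\F$ be $\R$ or $\C$, let $A\in\F^{n\times n}$ be Hermitian and invertible,
and let $\cT=x_0+\cS$ be an affine subspace of $\F^n$. Cambier and Sarkar
\cite[Theorem 1.1]{CS} proved that the points
\begin{equation}\label{eq:shift}
x_{b,\omega}:=\argmin_{x\in\cT}\|(A+\omega I)^{-1/2}(b-Ax)\|_2,
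\qquad \omega>-\lambda_{\min}(A),
\end{equation}
can move in only a few directions as $\omega$ varies. All differences
$x_{b,\omega}-x_{b,\mu}$ belong to one subspace, independent of $b$, whose
dimension is the \emph{index of invariance}
\[
\Ind_A(\cS):=\dim(\cS+A\cS)-\dim\cS .
\]
A Krylov subspace has index at most one, so this explains the result of
Hallman and Gu \cite{HG} that the LSMB iterates lie on a line. We are not aware
of a later improvement of the theorem.

The theorem concerns one family of weights. The weights $(A+\omega I)^s$ appear
in \cite{CS} for all real $s$, but the bound by the index is proved only for
$s=-1$. Here we determine which families of weights obey a bound that depends
on the index alone, and we find the best bound.

Some of our tools are classical. The description of a weighted residual as an
oblique projection, and the invariant subspace criterion for two weights to
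give the same solution, belong to the theory of linear models
\cite{Kruskal,Rao}; see \cite{TW} for rank comparisons of two estimators. Our
upper bound is analogous to Christoffel's formula for orthogonal polynomials
whose weight is multiplied by a polynomial \cite[Theorem 2.5]{Szego}. Our
lower bound for a fixed $b$ uses a projective version of the Hautus rank test
\cite{Hautus}. The approximate result uses the skeleton approximation of the
Cauchy kernel \cite{Oseledets}, which is applied to Stieltjes matrix functions
in \cite{MR}. Moussa \cite{Moussa} proved that this approximation is optimal in
pointwise relative error, and our optimality statement is a least squares
counterpart of his.

\subsection{Contributions}

\begin{enumerate}[(i)]
\item For any family of positive continuous weights, we identify the smallest
subspace containing all differences of solutions. Its dimension is at most the
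index times the degree of the family (Section~\ref{sec:upper}).
\item We prove that this bound is sharp for every family and every positive
index. For connected families it is sharp with $b$ fixed. We also characterize
the families, connected or not, that admit some bound with $b$ fixed
(Section~\ref{sec:tight}).
\item We classify the weights $(A+\omega I)^s$. For positive $A$ with bounded
condition number, $\omega\ge0$ and $s\le1$, we prove an approximate form of the
theorem. Its constant is optimal for the range $0\le s\le1$
(Sections~\ref{sec:powers} and~\ref{sec:approx}).
\item For \eqref{eq:shift}, we show that the subspace of \cite{CS} is always
the smallest possible, prove the conjecture on admissible tuples made there,
and find the indices for which $\omega\mapsto x_{b,\omega}$ must be injective
for almost every $b$ (Section~\ref{sec:shift}).
\end{enumerate}

\subsection{The main result}

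Fix an interval $J\subseteq\R$ with nonempty interior. A \emph{weight} is a
continuous function $w:J\to(0,\infty)$, and a \emph{family} is a nonempty set
$\cF$ of weights. A family is \emph{connected} if it is connected in the
topology of pointwise convergence. This holds for any family $\{w_\omega\}$
that depends continuously on a parameter ranging over an interval. Let $\cP_d$
denote the real polynomials of degree at most $d$.

\begin{definition}
The \emph{degree} $\deg\cF$ is the least integer $d\ge0$ for which there is a
weight $h$ with $h/w\in\cP_d$ for every $w\in\cF$. If there is no such integer,
then $\deg\cF=\infty$.
\end{definition}

By a \emph{pair} $(A,\cS)$ we mean an invertible Hermitian matrix $A$, of any
size $n$, with spectrum in $J$, together with a subspace $\cS\subseteq\F^n$.
Its index is $\Ind_A(\cS)$. For $\cT=x_0+\cS$, put
\begin{gather*}
x_{b,w}:=\argmin_{x\in\cT}\|w(A)^{1/2}(b-Ax)\|_2,\\
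\cX_b:=\operatorname{Aff}\{x_{b,w}\mid w\in\cF\},\qquad
\cX:=\Span\{x_{b,w}-x_{b,w'}\mid b\in\F^n,\ w,w'\in\cF\},
\end{gather*}
where $\operatorname{Aff}$ is the affine hull. Let $\delta(\cF,q)$ be the
supremum of $\dim\cX$ over all pairs of index $q$. Let $\delta_1(\cF,q)$ be the
supremum of $\dim\cX_b$ over these pairs and all $b$. Clearly
$\delta_1\le\delta$.

\begin{theorem}\label{thm:main}
Let $\cF$ be a family of degree $d\in\{0,1,\dots,\infty\}$, and let $q\ge1$.
\begin{enumerate}[(i)]
\item For every pair of index $q$, with $\cC:=\bigcap_{w\in\cF}w(A)\cS$, we have
\[
\cX=\{x\in\cS\mid Ax\perp A\cC\},\qquad
\dim\cX=\dim\cS-\dim\cC\le dq .
\]
\item $\delta(\cF,q)=dq$.
\item If $\cF$ is connected, then $\delta_1(\cF,q)=dq$.
\item In general, $\delta_1(\cF,q)<\infty$ if and only if $\cF$ is a finite
union of families of finite degree.
\end{enumerate}
\end{theorem}

The weights $(\lambda+\omega)^{-1}$ have degree one, so (i) contains the bound
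of \cite{CS}. Part (ii) supplies a converse: the bound $\dim\cX\le\Ind_A(\cS)$
holds for all pairs exactly when all weights of the family have the form
$h(\lambda)/(a\lambda+c)$ with a common $h$. Connectedness cannot be dropped in
(iii), since a family of two weights has $\delta_1\le1$ and can have any degree.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} fixes notation and gives a linear algebraic
description of the degree. Section~\ref{sec:upper} proves
Theorem~\ref{thm:main}(i), and Section~\ref{sec:tight} proves the other parts.
Section~\ref{sec:app} contains the applications, and Section~\ref{sec:open}
lists open problems. Appendix~\ref{app} records two standard facts about
projective varieties.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

Replacing $b$ by $b-Ax_0$ reduces everything to the case $\cT=\cS$, which we
assume from now on. We write
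\[
\|v\|_w:=\|w(A)^{1/2}v\|_2,\qquad r_{b,w}:=b-Ax_{b,w},\qquad
\cN:=(A\cS)^\perp .
\]
Any subspace $\cN$ determines a pair through $\cS=A^{-1}\cN^\perp$. As noted in
\cite{CS}, the index does not change under taking orthogonal complements,
because $\Ind_A(\cS)=\rank((I-P)AP)$ for the orthogonal projector $P$ onto
$\cS$. It does not change under multiplication by $A$ either. Hence
\begin{equation}\label{eq:index}
\Ind_A(\cN)=\Ind_A(A\cS)=\Ind_A(\cS).
\end{equation}
When a subfamily $\cF'$ takes the place of $\cF$, we write $\cX(\cF')$ and
$\cX_b(\cF')$.

\subsection{Characterizing the residual}

The normal equations say that $r_{b,w}$ is the unique vector in $b+A\cS$ with
$w(A)r_{b,w}\in\cN$. So $r_{b,w}=R_wb$, where $R_w$ is the projector onto
$w(A)^{-1}\cN$ along $A\cS$. If the columns of $U$ form a basis of $\cN$ and
$g=1/w$, then
\begin{equation}\label{eq:R}
R_w=g(A)U\bigl(U^*g(A)U\bigr)^{-1}U^*.
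\end{equation}

\subsection{Properties of the degree}

Let $\cG(\cF)$ be the real span of $\{1/w\mid w\in\cF\}$. For $k\ge1$, let
$\cG_k(\cF)$ be the real span of the products $g\phi$ with $g\in\cG(\cF)$ and
$\phi\in\cP_{k-1}$.

\begin{lemma}\label{lem:degree}
Write $\cG=\cG(\cF)$ and $\cG_k=\cG_k(\cF)$.
\begin{enumerate}[(i)]
\item If $\deg\cF=d<\infty$, then $\dim\cG\le d+1$, and $\dim\cG_k=k+d$ for all
$k\ge\max(d,1)$.
\item If $\deg\cF=\infty$ and $\dim\cG<\infty$, then $\dim\cG_k\ge2k$ for all
$k\ge 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $h$ with $h\cG\subseteq\cP_d$. Then $\dim\cG\le d+1$ and
$\dim\cG_k\le k+d$. By minimality of $d$, some $u\in h\cG$ has degree exactly
$d$. The polynomials in $h\cG$ have no nonconstant common real factor. Indeed,
such a factor would divide a polynomial that is positive on $J$, so it could be
taken positive on $J$ and cancelled from $h$, lowering $d$. They therefore have
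no common complex zero. Since a real vector space is not a finite union of
proper subspaces, some nonzero $v\in h\cG$ is coprime to $u$. If $u\phi=v\psi$,
then $u$ divides $\psi$, so
$\dim(u\cP_{k-1}\cap v\cP_{k-1})\le k-d$. Thus
$\dim\cG_k\ge2k-(k-d)=k+d$.

(ii) Choose a basis $g_0,\dots,g_e$ of $\cG$ consisting of positive functions.
Suppose that for each $i$ there are polynomials $\phi_i\ne0$ and $\psi_i$ with
$g_i\phi_i=g_0\psi_i$. By continuity we may take them coprime. Then $\phi_i$
has no zero in $J$, and we may take it positive there. For
$h=g_0^{-1}\prod_i\phi_i$, the space $h\cG$ is a finite-dimensional space of
polynomials, which contradicts $\deg\cF=\infty$. So for some $i$ we have
$g_i\cP_{k-1}\cap g_0\cP_{k-1}=\{0\}$ for all $k$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

We first compute $\cX$ for an arbitrary pair.

\begin{lemma}\label{lem:X}
With $\cC=\bigcap_w w(A)\cS$, we have $\cX=\{x\in\cS\mid Ax\perp A\cC\}$ and
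\begin{equation}\label{eq:dimX}
\dim\cX=\dim\cS-\dim\cC=\dim\Bigl(\sum_{w\in\cF}w(A)^{-1}\cN\Bigr)-\dim\cN .
\end{equation}
\end{lemma}

\begin{proof}
The space $A\cX$ is the sum of the images of the operators $R_w-R_{w'}$. So a
vector $\ell$ is orthogonal to $A\cX$ if and only if $R_w^*\ell$ does not depend
on $w$. Now $R_w^*$ is the projector onto $\cN$ along $w(A)A\cS$. The condition
therefore says that $\ell\in\cN+\bigcap_w w(A)A\cS=\cN+A\cC$, and this sum is
direct. Taking orthogonal complements gives $A\cX=A\cS\cap(A\cC)^\perp$ and the
first equality in \eqref{eq:dimX}. The second follows from
$(A\cC)^\perp=\sum_w w(A)^{-1}\cN$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
It remains to show that $\dim\cC\ge\dim\cS-dq$ when $d<\infty$. Put
\[
\cS^{(j)}:=\{x\mid x,Ax,\dots,A^jx\in\cS\}.
\]
The subspace $\cS^{(j+1)}$ is the kernel of the linear map
$\cS^{(j)}\to(\cS+A\cS)/\cS$ given by $x\mapsto A^{j+1}x+\cS$. Hence
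$\cS^{(d)}$ has codimension at most $dq$ in $\cS$. Let $h$ be as in the
definition of the degree. For $x\in\cS^{(d)}$, $w\in\cF$ and $u=h/w\in\cP_d$,
we have $u(A)x\in\cS$, and so $h(A)x=w(A)u(A)x\in w(A)\cS$. Thus $\cC$ contains
$h(A)\cS^{(d)}$.
\end{proof}

\begin{remark}
The bound $\dim\cX\le dq$, for finite $d$, also holds in a Hilbert space. Let
$A$ be bounded and self-adjoint with bounded inverse and spectrum in $J$, and
let $\cS$ be closed with $\dim((\cS+A\cS)/\cS)=q<\infty$. For $x\in\cS^{(d)}$,
testing the normal equations with $u(A)x$ gives $r_{b,w}\perp Ah(A)x$ for every
$w$. So $\cX$ is orthogonal to $\cS^{(d)}$ in the inner product defined by
$A^2h(A)$, and $\cS^{(d)}$ again has codimension at most $dq$ in $\cS$. This
gives the infinite-dimensional form of the bound anticipated in
\cite[Section 6]{CS}.
\end{remark}

\section{Tightness of bounds}\label{sec:tight}

\subsection{A class of extremal pairs}\label{sec:model}

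Assume for now that $\cG=\cG(\cF)$ has finite dimension, and fix $k,q\ge1$.
Choose distinct nonzero points $\lambda_1,\dots,\lambda_\nu\in J$, with
$\nu>k$, such that no nonzero function in $\cG_k(\cF)$ vanishes at all of them.
This is possible because $\cG_k(\cF)$ is a finite-dimensional space of
continuous functions. Put $n=\nu q$, $m=kq$, and
\[
A_1=\diag(\lambda_i),\qquad Q_1=(\lambda_i^{\,j-1})\in\R^{\nu\times k},\qquad
A=I_q\otimes A_1,\qquad Q=I_q\otimes Q_1\in\R^{n\times m}.
\]
For a positive diagonal matrix $D$, consider the pair determined by
$\cN=\Img(DQ)$. Since $D$ commutes with $A$ and $\nu>k$, the space $\cN+A\cN$
has dimension $(k+1)q$. By \eqref{eq:index}, the pair has index $q$. By
\eqref{eq:dimX} and the choice of the points, every subfamily $\cF'$ satisfies
\begin{equation}\label{eq:model}
\dim\cX(\cF')=q\bigl(\dim\cG_k(\cF')-k\bigr),
\end{equation}
whatever $D$ is.

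Let $\cG_\C$ be the complex span of $\cG$. We will need that
\begin{equation}\label{eq:fullrank}
\rank(g(A)Q)=m\qquad\text{for all nonzero }g\in\cG_\C .
\end{equation}
To see this, let $\phi$ be a complex polynomial of degree less than $k$ such
that $g\phi$ vanishes at every $\lambda_i$. The real and imaginary parts of
$g\phi$ lie in $\cG_k(\cF)$, so $g\phi=0$ on $J$. As $g$ is nonzero on some
subinterval, $\phi=0$.

\subsection{A single right-hand side}

We keep the setting above. It is known that $\dim\cX_b$ can be much smaller
than $\dim\cX$ for every $b$ \cite[Section 4.1]{CS}. We show that a general
choice of $D$ closes this gap. The idea is that $r_{b,w}$ is a rational
function of $g=1/w$, and that for general $D$ and $b$ no pole of $R_w$ is lost
when it is applied to $b$.

For $\gamma\in\C^n$ and $g\in\cG_\C$, define the $m\times m$ matrix
\[
H_\gamma(g):=Q^\top\diag(\gamma)\,g(A)\,Q .
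\]

\begin{lemma}\label{lem:codim}
For each nonzero $g\in\cG_\C$, the set of $(\gamma,\beta)\in\C^n\times\C^m$ with
$\rank\,[\,H_\gamma(g)\ \ \beta\,]<m$ has dimension at most $n+m-2$.
\end{lemma}

\begin{proof}
Let $\Delta(\gamma)=\det H_\gamma(g)$. By the Cauchy--Binet formula,
\[
\Delta(\gamma)=\sum_{|I|=m}\det(Q_I)^2\prod_{i\in I}g(A_{ii})\gamma_i ,
\]
where $Q_I$ consists of the rows of $Q$ indexed by $I$. So $\Delta$ has degree
at most one in each variable, and it is nonzero by \eqref{eq:fullrank}. By
Cramer's rule, the set in question is the common zero set of $\Delta$ and the
entries of $\adj(H_\gamma(g))\beta$.

Suppose this set contains a hypersurface $\{f=0\}$ with $f$ irreducible. Then
$f$ divides $\Delta$, so $f$ depends only on $\gamma$. It also divides the
entries of $\adj(H_\gamma(g))\beta$, and hence those of $\adj(H_\gamma(g))$. By
Jacobi's formula, $f$ divides every $\partial\Delta/\partial\gamma_i$. Choose
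$i$ such that $f$ involves $\gamma_i$. Then $\Delta$ has degree one in
$\gamma_i$, so $\partial\Delta/\partial\gamma_i$ is nonzero and does not involve
$\gamma_i$. It cannot be divisible by $f$, a contradiction.
\end{proof}

Let $\Gamma_1,\dots,\Gamma_e$ be the irreducible components of the Zariski
closure of $\{[1/w]\mid w\in\cF\}$ in the projective space $\mathbb P(\cG_\C)$.
Put $\cF_j:=\{w\in\cF\mid[1/w]\in\Gamma_j\}$. These subfamilies cover $\cF$ and
depend only on $\cF$. The points $[1/w]$ with $w\in\cF_j$ are Zariski dense in
$\Gamma_j$.

\begin{proposition}\label{prop:single}
There are a positive diagonal matrix $D$ and a vector $b\in\R^n$ such that
$\dim\cX_b(\cF_j)=\dim\cX(\cF_j)$ for every $j$. If $\cF$ is connected, they
also satisfy $\dim\cX_b=\dim\cX$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of $D$ and $b$.} By Lemma~\ref{lem:codim} and
Lemma~\ref{lem:alg}(i), for $(\gamma,\beta)$ outside a proper algebraic subset
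of $\C^{n+m}$, each of the sets
\[
\Sigma_j:=\{[g]\in\Gamma_j\mid\rank\,[\,H_\gamma(g)\ \ \beta\,]<m\}
\]
is empty or has codimension at least two in $\Gamma_j$. A proper algebraic
subset contains no nonempty open subset of $\R^{n+m}$. So we may take $\gamma$
with positive entries, and $\beta$ real and nonzero. Set
$D=\diag(\gamma)^{1/2}$, and choose a real $b$ with $Q^\top Db=\beta$. Write
$H=H_\gamma$.

For $\ell\in\F^n$, define the row vectors
\[
a(g):=\ell^*g(A)DQ,\qquad y(g):=a(g)H(g)^{-1}.
\]
The second is homogeneous of degree zero in $g$. It is a regular function on
the part of $\mathbb P(\cG_\C)$ where $\det H(g)\ne0$. This part contains
$[1/w]$ for all $w\in\cF$, because $H(1/w)$ is positive definite. By
\eqref{eq:R},
\begin{equation}\label{eq:y}
\ell^*R_w=y(1/w)\,Q^\top D,\qquad \ell^*r_{b,w}=y(1/w)\,\beta .
\end{equation}

\emph{Step 2: if $\ell\perp r_{b,w}$ for all $w\in\cF_j$, then $y(1/w)$ is
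constant on $\cF_j$.} By \eqref{eq:y} and Zariski density, $y(g)\beta=0$ on the
dense open subset of $\Gamma_j$ where $\det H(g)\neq 0$. On this subset,
\[
y(g)\,[\,H(g)\ \ \beta\,]=[\,a(g)\ \ 0\,].
\]
Near any point of $\Gamma_j\setminus\Sigma_j$, some $m$ columns of
$[\,H(g)\ \ \beta\,]$ form an invertible matrix. Solving the corresponding $m$
equations expresses $y$ as a regular function near that point. These local
expressions agree on a dense set, so $y$ extends to a regular function on
$\Gamma_j\setminus\Sigma_j$. By Lemma~\ref{lem:alg}(ii), it is constant.

\emph{Step 3: conclusion.} Let $\cF'$ be one of the $\cF_j$, or let $\cF'=\cF$
if $\cF$ is connected. Suppose $\ell\perp r_{b,w}$ for all $w\in\cF'$. Then
$y(1/w)$ is constant on $\cF'$. In the first case this is Step 2. In the second
case, $w\mapsto y(1/w)$ is continuous on a connected set, and by Step 2 it
takes at most $e$ values. By \eqref{eq:y}, $\ell^*R_w$ does not depend on
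$w\in\cF'$, that is, $\ell\perp A\cX(\cF')$. This proves that
\[
A\cX(\cF')\subseteq\Span\{r_{b,w}\mid w\in\cF'\}.
\]
Let $x\in\cX(\cF')$ and write $Ax=\sum_wc_wr_{b,w}$ as a finite sum. The matrix
$Q^\top D$ annihilates $A\cS$ and maps each $r_{b,w}$ to $\beta\ne0$. Hence
$\sum_wc_w=0$, and $x=-\sum_wc_wx_{b,w}$ is a direction of $\cX_b(\cF')$. So
$\dim\cX(\cF')\le\dim\cX_b(\cF')$. The reverse inequality always holds.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)--(iv)]
Part (i) gives $\delta_1\le\delta\le dq$. If $\cF$ is a union of $e$ families of
finite degrees $d_1,\dots,d_e$, it also places the solutions for a fixed $b$ in
$e$ affine subspaces of dimensions at most $d_jq$. Therefore
\begin{equation}\label{eq:union}
\delta_1(\cF,q)\le(d_1+\dots+d_e)q+e-1 .
\end{equation}
This proves the ``if'' part of (iv).

Suppose that $\dim\cG(\cF)=\infty$. By Lemma~\ref{lem:degree}(i), $d=\infty$
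and $\cF$ is not a finite union of families of finite degree. Given $N$, choose
$N+1$ weights in $\cF$ with linearly independent reciprocals. Apply the
construction of Section~\ref{sec:model} to this finite subfamily, with $k=1$
and $D=I$. Let $b=(\mathbf 1,0,\dots,0)$, where $\mathbf 1\in\R^\nu$ is the
vector of ones. By \eqref{eq:R}, $r_{b,w}$ is a nonzero multiple of
$(w(A_1)^{-1}\mathbf 1,0,\dots,0)$. These $N+1$ vectors are independent, so
$\dim\cX_b\ge N$. Thus $\delta_1=\delta=\infty$, and (ii)--(iv) hold.

Now suppose that $\dim\cG(\cF)<\infty$. By \eqref{eq:model} and
Lemma~\ref{lem:degree}, the pairs of Section~\ref{sec:model} have
$\dim\cX=dq$ for large $k$ if $d<\infty$, and $\dim\cX\ge kq$ if $d=\infty$.
This proves (ii), and Proposition~\ref{prop:single} then gives (iii). Finally,
if $\cF$ is not a finite union of families of finite degree, some $\cF_j$ has
infinite degree. For every $k$, Proposition~\ref{prop:single} gives a pair of
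index $q$ and a vector $b$ with $\dim\cX_b\ge\dim\cX(\cF_j)\ge kq$. This
completes (iv).
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Powers of the shifted matrix}\label{sec:powers}

\begin{corollary}\label{cor:powers}
Let $\Omega$ be an interval with nonempty interior such that $\lambda+\omega>0$
on $J\times\Omega$. Fix $s\in\R$ and $q\ge1$, and let
$\cF=\{(\lambda+\omega)^s\mid\omega\in\Omega\}$. Then
\[
\delta(\cF,q)=\delta_1(\cF,q)=
\begin{cases}|s|\,q,&s\in\{0,-1,-2,\dots\},\\ \infty,&\text{otherwise.}\end{cases}
\]
\end{corollary}

\begin{proof}
The family is connected, so it suffices to find its degree. If $s=-d$ is a
nonpositive integer, then $\cG(\cF)=\cP_d$, and the degree is $d$ by
Lemma~\ref{lem:degree}(i). Otherwise the functions $(\lambda+\omega)^{-s}$ are
linearly independent, so the degree is infinite. Indeed, take a linear relation
among them, and let $\omega_1$ be the smallest shift with a nonzero
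coefficient. By analyticity the relation holds for all $\lambda>-\omega_1$. It
would then extend $(\lambda+\omega_1)^{-s}$ smoothly past $-\omega_1$, which is
impossible.
\end{proof}

\subsection{An approximate form of the theorem}\label{sec:approx}

Corollary~\ref{cor:powers} rules out an exact bound for most $s$. Families of
infinite degree can still be close to families of small degree, and this gives
an approximate bound.

In this subsection $J=[1,\kappa]$ with $\kappa>1$, and $k\ge1$. The Zolotarev
number $Z_k\in(0,1)$ is the minimum of
$\max_{[1,\kappa]}|\rho|\big/\min_{[-\infty,0]}|\rho|$ over rational functions
$\rho$ of type $(k,k)$. It satisfies
\begin{equation}\label{eq:Zbound}
Z_k\le4\exp\bigl(-\pi^2k/\log(16\kappa)\bigr)
\end{equation}
by \cite[Corollary 3.2 and the proof of Corollary 4.2]{BT}. We use Zolotarev's
description of the minimizer; see \cite[Lemma 2 and Section 3.1]{Moussa}, up to
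a M\"obius change of variable. The minimizer is $\rho=\phi/\psi$, where $\phi$
and $\psi$ are real polynomials of degree $k$, with zeros in $(1,\kappa)$ and
$(-\infty,0)$ respectively. There are points
$1=\lambda_0<\dots<\lambda_k=\kappa$ and $0=\tau_0<\dots<\tau_k=\infty$ with
\begin{equation}\label{eq:alt}
\rho(\lambda_i)/\rho(-\tau_j)=(-1)^{i+j}Z_k,\qquad 0\le i,j\le k .
\end{equation}
We normalize $\psi$ to be positive on $J$.

\begin{theorem}\label{thm:approx}
Let $k,q\ge1$ and $m\ge0$ be integers, and put $\Lambda_k=(1-Z_k^2)^{-1/2}$.
\begin{enumerate}[(i)]
\item For every pair of index $q$ with spectrum in $[1,\kappa]$, there are a
subspace $\cY\subseteq\cS$ with $\dim\cY\le(k-1+m)q$ and a linear map
$L:\F^n\to\cS$ such that
\begin{equation}\label{eq:quasi}
\min_{x\in Lb+\cY}\|(A+\omega I)^{s/2}(b-Ax)\|_2
\le\Lambda\min_{x\in\cS}\|(A+\omega I)^{s/2}(b-Ax)\|_2
\end{equation}
holds with $\Lambda=\Lambda_k$ for all $b\in\F^n$, $\omega\ge0$ and
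$s\in[-m,1]$.
\item There is a pair of index $q$ with spectrum in $[1,\kappa]$ that has the
following property. If $\cY\subseteq\cS$ is a subspace with $\dim\cY<kq$, the
map $L:\F^n\to\cS$ is linear, and \eqref{eq:quasi} holds for $s=1$, all $b$ and
all $\omega\ge0$, then $\Lambda\ge\Lambda_k$.
\end{enumerate}
\end{theorem}

For the range $0\le s\le1$, the best worst-case constant with $N$ directions is
therefore exactly $\Lambda_{\lfloor N/q\rfloor+1}$. By \eqref{eq:Zbound}, a
factor $1+\epsilon$ with $0<\epsilon\le1/2$ is reached with
$O(q\log(16\kappa)\log(1/\epsilon))$ directions, whatever $n$ and $\dim\cS$ are.

We need two lemmas. The first is a form of the Kantorovich inequality.

\begin{lemma}\label{lem:kant}
If two weights satisfy $|w/\tilde w-1|\le\epsilon<1$ on $J$, then
$\|r_{b,\tilde w}\|_w\le(1-\epsilon^2)^{-1/2}\|r_{b,w}\|_w$.
\end{lemma}

\begin{proof}
Write $r=r_{b,w}$ and $\tilde r=r_{b,\tilde w}=\tilde w(A)^{-1}z$ with
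$z\in\cN$. Put $v=w(A)^{-1/2}z$ and $\Theta=w(A)\tilde w(A)^{-1}$. Then
$\|\tilde r\|_w=\|\Theta v\|_2$. Since $\tilde r-r\perp\cN$, we have
$v^*\Theta v=z^*\tilde r=z^*r\le\|v\|_2\|r\|_w$. Expanding
$\|\Theta v-v\|_2^2\le\epsilon^2\|v\|_2^2$ gives
\[
\|\Theta v\|_2^2\le2\|v\|_2\|r\|_w-(1-\epsilon^2)\|v\|_2^2
\le\|r\|_w^2/(1-\epsilon^2).\qedhere
\]
\end{proof}

For $\tau\in[0,\infty]$, define the kernel and its skeleton approximation
\[
g_\tau(\lambda):=\frac{1+\tau}{\lambda+\tau},\qquad
\tilde g_\tau(\lambda):=g_\tau(\lambda)
\Bigl(1-\frac{\rho(\lambda)}{\rho(-\tau)}\Bigr),
\]
with $g_\infty=1$. The polynomial
$\psi(\lambda)-\phi(\lambda)/\rho(-\tau)$ vanishes at $\lambda=-\tau$ when
$\tau<\infty$, and has degree less than $k$ when $\tau=\infty$. Hence
\begin{equation}\label{eq:skel}
\psi\,\tilde g_\tau\in\cP_{k-1},\qquad
|\tilde g_\tau-g_\tau|\le Z_k\,g_\tau\quad\text{on }J .
\end{equation}
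For $0\le i,j\le k$, put
\[
\mu_i:=\frac{\psi(\lambda_i)}{\prod_{l\ne i}|\lambda_i-\lambda_l|},\qquad
\eta_j:=\sum_i\mu_ig_{\tau_j}(\lambda_i),\qquad
K_{ji}:=\frac{\mu_ig_{\tau_j}(\lambda_i)}{\eta_j}.
\]

\begin{lemma}\label{lem:K}
For all $f_0,\dots,f_k\in\F^q$, we have
$\max_j\|\sum_iK_{ji}f_i\|_2\ge Z_k\max_i\|f_i\|_2$.
\end{lemma}

\begin{proof}
Taking real parts of inner products with a unit vector in the direction of the
longest $f_i$ reduces the claim to real scalars $f_i$.

By \eqref{eq:skel}, the $k$th divided difference of $\psi\tilde g_{\tau_j}$
vanishes, that is, $\sum_i(-1)^i\mu_i\tilde g_{\tau_j}(\lambda_i)=0$. By
\eqref{eq:alt}, this says that $K\sigma=Z_k\sigma$, where $\sigma_i=(-1)^i$.

Suppose that $\|Kf\|_\infty<Z_k\|f\|_\infty$. Scale $f$ so that
$\|f\|_\infty=1$ and $f_{i_0}=\sigma_{i_0}$ for some $i_0$. The entries of
$K(\sigma-f)$ are then nonzero and alternate in sign. So the function
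\[
\tau\longmapsto(1+\tau)\sum_{i\ne i_0}\frac{\mu_i(\sigma_i-f_i)}{\lambda_i+\tau},
\]
which is continuous on $[0,\infty]$, alternates in sign at
$\tau_0,\dots,\tau_k$. It is not identically zero, and it has at least $k$ zeros
in $(0,\infty)$. But the sum has $k$ terms, so its numerator has degree at most
$k-1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(i) Write $s=\theta-j$ with $\theta\in[0,1]$ and $j\in\{0,\dots,m\}$. There is a
finite positive measure $\pi_{\omega,\theta}$ on $[0,\infty]$ with
$(\lambda+\omega)^{-\theta}=\int g_\tau(\lambda)\,d\pi_{\omega,\theta}(\tau)$.
For $\theta=0$ and $\theta=1$ it is a point mass at $\infty$ and $\omega$
respectively. For $0<\theta<1$ it comes from the formula
\[
(\lambda+\omega)^{-\theta}=\frac{\sin\pi\theta}{\pi}
\int_\omega^\infty\frac{(\tau-\omega)^{-\theta}}{\lambda+\tau}\,d\tau .
\]
Put $w=(\lambda+\omega)^s$ and
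$\tilde g=(\lambda+\omega)^j\int\tilde g_\tau\,d\pi_{\omega,\theta}(\tau)$. By
\eqref{eq:skel}, $\psi\tilde g\in\cP_{k-1+m}$ and $|w\tilde g-1|\le Z_k$ on $J$.
The functions $\tilde w=1/\tilde g$ obtained in this way form a family
$\tilde\cF$ of degree at most $k-1+m$. Let $\cY=\cX(\tilde\cF)$, and let
$Lb=x_{b,\tilde w_0}$ for one fixed $\tilde w_0\in\tilde\cF$.
Theorem~\ref{thm:main}(i) bounds $\dim\cY$. Each $x_{b,\tilde w}$ lies in
$Lb+\cY$, so Lemma~\ref{lem:kant} gives \eqref{eq:quasi}.

(ii) On $(\F^q)^{k+1}$, let $A=\diag(\lambda_0I_q,\dots,\lambda_kI_q)$ and
$\cN=\{(\sqrt{\mu_i}\,\xi)_{i=0}^k\mid\xi\in\F^q\}$. The resulting pair has
index $q$ by \eqref{eq:index}. Let $\cY$, $L$ and $\Lambda$ be as in the
statement. Inequality \eqref{eq:quasi} is unchanged when the weight is scaled,
and both sides are continuous in the weight. So it holds for each weight
$1/g_\tau$ with $\tau\in[0,\infty]$.

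The subspace $\mathcal H:=\{b-ALb-Ay\mid b\in\cN,\ y\in\cY\}$ has dimension less
than $(k+1)q$. Choose a nonzero $\ell=(\sqrt{\mu_i}f_i)_i$ orthogonal to it. By
Lemma~\ref{lem:K}, there is a $j$ such that $\xi:=\sum_iK_{ji}f_i$ satisfies
$\|\xi\|_2\ge Z_k\max_i\|f_i\|_2>0$. Put $g=g_{\tau_j}$, $w=1/g$, and
$r=g(A)(\sqrt{\mu_i}\,\xi)_i$. Let $b$ be the orthogonal projection of $r$ onto
$\cN$. Then $r\in b+A\cS$ and $w(A)r\in\cN$, so $r=r_{b,w}$. Direct computation
gives
\[
\ell^*r=\|r\|_w^2=\eta_j\|\xi\|_2^2,\qquad
\|g(A)^{1/2}\ell\|_2^2\le\eta_j\max_i\|f_i\|_2^2\le\|r\|_w^2/Z_k^2 .
\]
By \eqref{eq:quasi}, there is $\hat r\in\mathcal H\cap(r+A\cS)$ with
$\|\hat r\|_w\le\Lambda\|r\|_w$. Since $w(A)r\perp A\cS$, we have
$\hat r^*w(A)r=\|r\|_w^2$. With
$c=\|r\|_w^2/\|\hat r\|_w^2\ge\Lambda^{-2}$, it follows that
$\|r-c\hat r\|_w^2=(1-c)\|r\|_w^2$. As $\ell\perp\hat r$, the Cauchy--Schwarz
inequality yields
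\[
\|r\|_w^2=\ell^*(r-c\hat r)\le\|g(A)^{1/2}\ell\|_2\,\|r-c\hat r\|_w
\le\frac{\sqrt{1-c}}{Z_k}\,\|r\|_w^2 .
\]
Thus $Z_k^2\le1-\Lambda^{-2}$, that is, $\Lambda\ge\Lambda_k$.
\end{proof}

\subsection{The original family}\label{sec:shift}

We return to \eqref{eq:shift}, with $q=\Ind_A(\cS)\ge1$ and $p=\dim\cS$. Let
the columns of $U$ be an orthonormal basis of $\cN$, and put
\[
M:=U^*AU,\qquad C:=A^{-1}(I-UU^*)AU .
\]
By \eqref{eq:index}, $\rank C=q$. Let $x_{b,\infty}$ minimize $\|b-Ax\|_2$ over
$\cS$. Applying $I-UU^*$ to $Ax_{b,\omega}=b-r_{b,\omega}$ and using
\eqref{eq:R}, we get
\begin{equation}\label{eq:transfer}
x_{b,\omega}=x_{b,\infty}-C(M+\omega I)^{-1}U^*b .
\end{equation}
This is the classical formula for the difference between generalized and
ordinary least squares \cite{Rao}, with covariance $A+\omega I$. It answers
several of the questions in \cite[Section 6]{CS}.

\begin{proposition}\label{prop:shift}
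Let $q\ge1$, and let $\alpha=1$ if $\F=\R$ and $\alpha=2$ if $\F=\C$.
\begin{enumerate}[(i)]
\item For all distinct $\omega,\mu>-\lambda_{\min}(A)$, the map
$b\mapsto x_{b,\omega}-x_{b,\mu}$ has image $\cX=\Img C$. In particular,
$\dim\cX=q$.
\item If $E_1,\dots,E_e$ are the spectral projectors of $M$, then
$\cX_b=x_{b,\infty}+\Span\{CE_jU^*b\mid1\le j\le e\}$.
\item There are arbitrarily small Hermitian perturbations of $A$ that preserve
$\cS+A\cS$ and give $\dim\cX_b=q$ for almost every $b$.
\item There exist $A$ and $\cS$ of dimensions $n$ and $p$, with index $q$ and
$\max_b\dim\cX_b=t$, if and only if $1\le t\le q\le p$ and $n\ge p+q$.
\item If $\alpha q\ge3$, then $\omega\mapsto x_{b,\omega}$ is injective for
almost every $b$. If $\alpha q\le2$, there exist $A$ and $\cS$ of index $q$ for
which it is not injective on a nonempty open set of vectors $b$.
\end{enumerate}
\end{proposition}

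\begin{proof}
(i) By \eqref{eq:transfer},
\begin{equation}\label{eq:diff}
x_{b,\omega}-x_{b,\mu}=(\omega-\mu)\,C(M+\omega I)^{-1}(M+\mu I)^{-1}U^*b ,
\end{equation}
and the product of the three matrices after $C$ is surjective.

(ii) Write $(M+\omega I)^{-1}=\sum_j(\theta_j+\omega)^{-1}E_j$ with distinct
$\theta_j$. The functions $1$ and $(\theta_j+\omega)^{-1}$ of $\omega$ are
linearly independent, so the claim follows from \eqref{eq:transfer}.

(iii) After adding a small multiple of $I$ to $A$, we may assume that the
compression of $A$ to $\cS$ is invertible. Then $\F^n=\cS\oplus\cN$. Let $\Pi$
project onto $\cN$ along $\cS$. Adding $\Pi^*UFU^*\Pi$ to $A$, with $F$
Hermitian, leaves $A|_\cS$ and $\cN$ unchanged and replaces $M$ by $M+F$. Choose
$F$ small and such that $M+F$ has simple eigenvalues. By (ii), $\dim\cX_b=q$
whenever all $E_jU^*b$ are nonzero.

(iv) The conditions are necessary by (i) and because $q\le\min(p,n-p)$.
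Conversely, let $A$ be the direct sum of $I_{n-2q}$ and $q$ blocks
$\left[\begin{smallmatrix}2&1\\1&\theta_i\end{smallmatrix}\right]$, where the
numbers $\theta_i\ge1$ take exactly $t$ distinct values. Let $A\cS$ be spanned
by the first coordinate vector of each of the $q$ blocks, together with $p-q$
coordinate vectors from the identity block. The index is $q$. By
\eqref{eq:transfer}, $A(x_{b,\infty}-x_{b,\omega})$ has $q$ entries
$\beta_i/(\theta_i+\omega)$ and zeros elsewhere, where $\beta_i$ is the second
entry of $b$ in block $i$. So $\max_b\dim\cX_b=t$.

(v) By \eqref{eq:diff}, injectivity fails only if $U^*b$ belongs to
$(M+\omega I)(M+\mu I)\Ker C$ for some real $\omega,\mu$. The union of these
subspaces is a smooth image of a space of real dimension $2+\alpha(n-p-q)$. If
$\alpha q\ge3$, it is a null set in $\F^{n-p}$, and so is its preimage under
$U^*$.

For $\alpha q\le2$, let $A$ be the direct sum of $q$ copies of the positive
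$5\times5$ matrix
\[
\begin{bmatrix}3&\mathbf 1^\top\\ \mathbf 1&\diag(1,2,3,4)\end{bmatrix},
\]
and let $A\cS$ be spanned by the first coordinate vector of each copy. The index
is $q$. The $q$ corresponding entries of $A(x_{b,\infty}-x_{b,\omega})$ have the
form $\sum_{j=1}^4\beta_j/(j+\omega)$, with coefficients that can be chosen
freely through $b$. Each is thus an arbitrary cubic divided by
$\prod_j(j+\omega)$. So we can prescribe their values and first derivatives at
$\omega=0$ and $\omega=1$. Make the two values equal, and make the two
derivatives span $\F^q$ over $\R$. Then
$(\omega,\mu)\mapsto x_{b,\omega}-x_{b,\mu}\in\cX$ vanishes at $(0,1)$ and is a
submersion there. By the implicit function theorem, it has a zero near $(0,1)$
for all nearby $b$.
\end{proof}

Part (i) removes the extra hypotheses and the exceptional set of shifts in
\cite[Section 4.2]{CS}. Part (iv) is the conjecture on admissible tuples in
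\cite[Section 6.1]{CS}. Part (v) shows that the first injectivity assertion of
\cite[Section 6.2]{CS} holds for all pairs of index $q$ exactly when
$\alpha q\ge3$.

\section{Open problems}\label{sec:open}

For a disconnected family, Theorem~\ref{thm:main}(iv) decides whether
$\delta_1(\cF,q)$ is finite, but we have not determined its value. Is it always
the minimum of the right-hand side of \eqref{eq:union} over all finite
partitions of $\cF$? This is unclear even for finite families.

Theorem~\ref{thm:approx} is sharp for the range $0\le s\le1$, and the extremal
example has $s=1$. We do not know the optimal constant for a single noninteger
$s$, or for $s>1$.

\appendix
\section{Two facts about projective varieties}\label{app}

\begin{lemma}\label{lem:alg}
Let $\Gamma$ be an irreducible complex projective variety.
\begin{enumerate}[(i)]
\item Let $\Sigma\subseteq\Gamma\times\C^N$ be Zariski closed, and suppose that
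its fibre over each point of $\Gamma$ has dimension at most $N-2$. Then its
fibre over any point outside some proper algebraic subset of $\C^N$ is empty or
has codimension at least two in $\Gamma$.
\item Let $\Sigma\subseteq\Gamma$ be closed, and either empty or of codimension
at least two. Then every regular function on $\Gamma\setminus\Sigma$ is
constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the theorem on the dimension of fibres
\cite[Chapter I, Section 6.3]{Shaf}: a dominant morphism $X\to Y$ of irreducible
varieties has fibres of dimension $\dim X-\dim Y$ over a dense open subset of
$Y$. Applied to the projection to $\Gamma$, it shows that each component of
$\Sigma$ has dimension at most $\dim\Gamma+N-2$. A component that does not
dominate $\C^N$ misses the general fibre. A component that dominates $\C^N$
meets the general fibre in dimension at most $\dim\Gamma-2$.

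(ii) Pull the function back to the normalization of $\Gamma$. This is a normal
irreducible projective variety, finite over $\Gamma$, so the preimage of
$\Sigma$ is still empty or of codimension at least two. On a normal variety, a
regular function extends across such a set
\cite[Proposition II.6.3A]{Hartshorne}. A regular function on an irreducible
projective variety is constant \cite[Theorem I.3.4(a)]{Hartshorne}.
\end{proof}

\end{document}
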